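# Predictive Distributions Without Gaussianity: A Bernstein–von Mises Theorem for Absolutely Continuous Laws on Function Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive distribution of a subject's functional principal component scores is their conditional law given $m$ noisy measurements. It is routinely computed as if the trajectories were Gaussian. We show that, for random measurement times and Gaussian errors, this computation becomes exact in total variation as $m\to\infty$ for every process with bounded variance function whose law charges no Gauss-null set. This condition is an infinite-dimensional form of absolute continuity and involves no smoothness.

The result follows from a theorem on identifiable i.i.d. models and functionals that are locally Lipschitz in a Banach space parameter, with a finite and nonsingular information bound. Under every absolutely continuous prior, the semiparametric Bernstein–von Mises property holds in probability if and only if an estimator attains the information bound under the joint law. No contraction rate or no-bias condition is needed. If the estimator is efficient at almost every parameter, then at almost every parameter the property holds weakly along a set of sample sizes of logarithmic density one. An example shows that the exceptional sample sizes cannot be removed.

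## 1. Introduction

### 1.1 Setting and background

Longitudinal data are often modeled as noisy evaluations of a random function $X$ on $[0,1]$. Let $\mu$ be its mean, $\Gamma$ its covariance function and $\Xi$ its covariance operator, with eigenpairs $(\lambda_k,\phi_k)$. Then
$$X=\mu+\sum_k\xi_k\phi_k,\qquad \xi_k=\langle X-\mu,\phi_k\rangle .$$
Finitely many measurements do not determine the scores $\xi_k$. The PACE method of Yao, Müller and Wang (2005) replaces them by best linear predictors.

Gajardo, Dai and Müller (2021) proposed to report the whole conditional law of the scores, which they call the predictive distribution, and studied its shrinkage as the number $m$ of measurements grows. For continuously differentiable trajectories, they showed without distributional assumptions that the linear predictor has error $O_p(m^{-1/2})$. Their predictive distributions, however, require $X$ to be Gaussian. Otherwise the conditional law depends on the entire distribution of $X$, and the Gaussian formula may have the wrong center, spread and shape. We ask whether these errors disappear in the transition from sparse to dense sampling.

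This is a Bernstein–von Mises problem in which the population law acts as the prior. In regular finite-dimensional models, absolute continuity of the prior is the essential requirement (Le Cam, 1953; van der Vaart, 1998, Chapter 10). Infinite-dimensional versions are due to Shen (2002), Castillo (2012), Bickel and Kleijn (2012), Rivoirard and Rousseau (2012), Castillo and Nickl (2013) and Castillo and Rousseau (2015), among others; see Gaudlitz and Wang (2026) for a recent example. These results hold at a specified true parameter. They need structured priors or quantitative conditions, typically a contraction rate and stability of the prior under a least favorable shift. Such conditions cannot be checked for an unknown population law.

Arguments that apply to all priors give less. Doob (1949) obtained consistency, and Ritov, Bickel, Gamst and Kleijn (2014) carried his argument to root-$m$ concentration. Neither result describes the shape of the posterior.

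### 1.2 Contributions and outline

We prove a counterpart of Doob's theorem for the shape of the posterior.

1. For locally Lipschitz models and functionals, the existence of an efficient estimator implies the Bernstein–von Mises property in probability under every prior that charges no Gauss-null set (Theorem 1).
2. At almost every fixed parameter, the property holds weakly outside a set of sample sizes of logarithmic density zero (Theorem 2). It can fail along a subsequence at almost every parameter, even for $\int X$ (Theorem 6).
3. For such laws, with bounded variance function and Gaussian errors, the PACE predictive distribution is asymptotically exact (Theorem 3). For Lipschitz trajectories and errors with finite Fisher information, Gaussianity of the errors is also necessary (Theorem 4).
4. For nondegenerate Gaussian processes with bounded variance function and Gaussian errors, asymptotic normality extends to every Lipschitz functional with almost surely nonzero gradient (Theorem 5).

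The main step shows that the posterior characteristic function is asymptotically no larger in modulus than the efficient Gaussian one. An efficient estimator forces equality on average, and hence in probability.

The proof borrows from Le Cam's almost-everywhere convolution theorem (van der Vaart, 1998, Section 8.6) and from Bickel's characteristic function proof of the convolution theorem (see Bickel et al., 1993). Averaging over sample sizes to control superefficiency appears in Barron and Hengartner (1998). The passage from Gaussian measures to general laws in Lemma 3 follows an idea used by Lyons (1985) for Rajchman measures.

Section 2 treats linear prediction, Section 3 the general theory and Section 4 its consequences for functional data. Section 5 concludes. All proofs are in the Supplement.

## 2. Best Linear Prediction When Passing from Sparse to Dense Sampling

For one subject we observe $D_m=(T_j,Y_j)_{j\le m}$, where $Y_j=X(T_j)+\epsilon_j$. We use the following conditions.

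- **(X1)** $X$, the $T_j$ and the $\epsilon_j$ are independent. The $T_j$ have a common density $f$ with $0<m_f\le f\le M_f<\infty$. The $\epsilon_j$ are identically distributed with mean $0$ and variance $\sigma^2\in(0,\infty)$.
- **(X2)** $X$ is a measurable process with $\mu\in L^2$ and $\sup_t\Gamma(t,t)\le B<\infty$, and $\Xi$ is injective.
- **(X3)** The errors are Gaussian.

Let $\beta=(\beta_1,\dots,\beta_K)^T$ have linearly independent components in $L^2$, and put
$$\eta=\langle\beta,X-\mu\rangle,\qquad b=\beta/f,\qquad \Omega=\int_0^1\beta\beta^T/f .$$
The choice $\beta_k=\phi_k$ gives the first $K$ scores. For $K=1$, $\eta$ is the centered predictable part of the response in a functional linear model with slope $\beta$.

Write $\Sigma_Y=(\Gamma(T_j,T_l)+\sigma^2\delta_{jl})_{j,l}$ and $\mathbf C=(\Xi\beta_k(T_j))_{j,k}$. The PACE predictive distribution is $\tilde{\mathcal P}_m=N(\tilde\eta_m,\Sigma_m)$, where
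$$\tilde\eta_m=\mathbf C^T\Sigma_Y^{-1}\big(Y_j-\mu(T_j)\big)_{j\le m},\qquad \Sigma_m=\operatorname{cov}(\eta)-\mathbf C^T\Sigma_Y^{-1}\mathbf C .$$
The true predictive distribution $\mathcal P_m$ is the conditional law of $\eta$ given $D_m$.

**Proposition 1.** *Assume (X1) and (X2), and let $S_m=m^{-1/2}\sum_{j\le m}b(T_j)\epsilon_j$. Then*
$$E\big|\sqrt m(\tilde\eta_m-\eta)-S_m\big|^2\to0,\qquad E\|m\Sigma_m-\sigma^2\Omega\|\to0 .$$

The next result characterizes the laws for which the Gaussian formula is asymptotically correct in the 2-Wasserstein distance $\mathcal W_2$. It is enough that the center be correct.

**Proposition 2.** *Under (X1)–(X3), $mE\,\mathcal W_2^2(\mathcal P_m,\tilde{\mathcal P}_m)\to0$ if and only if $mE|E(\eta\mid D_m)-\tilde\eta_m|^2\to0$.*

These properties can fail. A score that takes only two values, for example, is recovered faster than root-$m$. We therefore need a condition on the law of $X$.

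## 3. Predictive Distributions for Absolutely Continuous Laws

Let $\mathbb B$ be a separable Banach space. A Gaussian measure on $\mathbb B$, with arbitrary mean, is *nondegenerate* if its Cameron–Martin space is dense. A Borel set is *Gauss-null* if every nondegenerate Gaussian measure gives it mass zero (Phelps, 1978).

**Definition.** A law on $\mathbb B$ is *absolutely continuous* if it gives mass zero to every Gauss-null set.

In finite dimensions this is the usual notion. In infinite dimensions it does not require a density with respect to any single Gaussian measure. It covers the following laws.

- Every mixture of nondegenerate Gaussian laws, and every law dominated by such a mixture. An example is the law of $X_0+G$, where $X_0$ is arbitrary and $G$ is an independent nondegenerate Gaussian process, however small.
- Every law on $L^2$ under which each coefficient in some orthonormal basis $(e_k)$ has a conditional density given the others. Independent coefficients with arbitrary densities are a special case.

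The second claim follows from Csörnyei (1999): a Gauss-null set is a union of Borel sets $A_k$, with $A_k$ Lebesgue-null on every line parallel to $e_k$.

Now let $X$ have law $\Pi$ on an open set $\Theta\subset\mathbb B$. Given $X=x$, let $D_m$ consist of the first $m$ terms of an i.i.d. sequence from $P_x$. The sample space is standard Borel, and $P_x$ has density $p_x$ with respect to a $\sigma$-finite measure $\nu$. We write $E_x$ for expectation given $X=x$ and $E$ for expectation under the joint law. The target is $\psi(X)$, where $\psi:\Theta\to\mathbb R^K$.

- **(A1)** The map $x\mapsto P_x$ is injective, and $x\mapsto\sqrt{p_x}\in L^2(\nu)$ and $\psi$ are locally Lipschitz.
- **(A2)** $\Pi$ is absolutely continuous.

A locally Lipschitz map from $\Theta$ into a Hilbert space is Gâteaux differentiable, with bounded linear derivative, outside a Gauss-null set (Benyamini and Lindenstrauss, 2000, Theorem 6.42). Let $\Theta_0$ be a Borel set on which both maps in (A1) are differentiable, with $\Theta\setminus\Theta_0$ Gauss-null. For $x\in\Theta_0$, the Fisher information in direction $h$ is $I_x(h)=4\|\partial_h\sqrt{p_x}\|^2$. The information bound for $\theta^T\psi$ is
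$$v_x(\theta)=\sup_{h\in\mathbb B}\{2\theta^T\psi'_xh-I_x(h)\}\in[0,\infty]. \tag{3.1}$$

- **(A3)** For $\Pi$-almost every $x$, $v_x(\theta)=\theta^TV_x\theta$ with $V_x$ positive definite.

An estimator sequence $\hat\psi_m$ is *efficient at $x$* if $\sqrt m\{\hat\psi_m-\psi(x)\}$ converges in law to $N(0,V_x)$ under $P_x$. For any estimator sequence, let $\mathcal G_m$ be the conditional law given $D_m$ of
$$U_m=\sqrt m\{\psi(X)-\hat\psi_m\}.$$

**Theorem 1.** *Assume (A1) and (A2).*

*(a) For every $\theta\in\mathbb R^K$,*
$$\big|E\big(e^{i\sqrt m\,\theta^T\psi(X)}\mid D_m\big)\big|\le e^{-v_X(\theta)/2}+o_p(1).$$

*(b) If (A3) also holds, the following are equivalent for any estimator sequence:*

- *(i) under the joint law, $U_m$ converges in distribution to $\int N(0,V_x)\,\Pi(dx)$;*
- *(ii) $E\,d_{TV}\{\mathcal G_m,N(0,V_X)\}\to0$.*

*In particular, (ii) holds if $\hat\psi_m$ is efficient at $\Pi$-almost every $x$.*

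Theorem 1 averages over subjects. For a fixed subject we use the distance
$$d(G,G')=\int|\hat G(\theta)-\hat G'(\theta)|\,\Phi(d\theta),$$
where $\hat G$ is the characteristic function of $G$ and $\Phi$ is the standard normal law on $\mathbb R^K$. It metrizes weak convergence.

**Theorem 2.** *Assume (A1)–(A3), and let $\hat\psi_m$ be efficient at $\Pi$-almost every $x$. Then for $\Pi$-almost every $x$,*
$$\frac1{\log N}\sum_{m\le N}\frac1m\,E_x\,d\{\mathcal G_m,N(0,V_x)\}\to0 .$$

Equivalently, $\mathcal G_m$ converges weakly to $N(0,V_x)$ in $P_x$-probability along a set of sample sizes of logarithmic density one, which may depend on $x$. Along that set, equal-tailed predictive intervals have asymptotically exact coverage under $P_x$.

These results are not limited to regression. For instance, let $p_x\propto e^{x}$, where $x\in C[0,1]$ and $x(0)=0$. Let $\psi(x)=\int ap_x$ with $a$ bounded and not almost everywhere constant. The sample mean of $a$ is efficient at every $x$. Both theorems therefore hold for all absolutely continuous priors on the log-density, including nondegenerate Gaussian priors with arbitrary hyperpriors.

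## 4. Predictive Distributions for Scores and in Functional Regression

We return to the model of Section 2, with $\mathbb B=L^2[0,1]$.

**Theorem 3.** *Assume (X1)–(X3), and let the law of $X$ be absolutely continuous.*

*(a) As $m\to\infty$,*
$$E\,d_{TV}(\mathcal P_m,\tilde{\mathcal P}_m)\to0,\qquad mE\,\mathcal W_2^2(\mathcal P_m,\tilde{\mathcal P}_m)\to0,\qquad mE\,\mathcal W_2^2(\mathcal P_m,\delta_\eta)\to2\sigma^2\operatorname{tr}\Omega .$$

*(b) The second limit also holds for the true and PACE predictive distributions of the whole sequence $(\xi_k)_{k\ge1}$, in any norm $(\sum_kw_k\xi_k^2)^{1/2}$ with positive summable weights.*

*(c) If $\beta$ is bounded, there is an estimator of $\eta$ that is efficient at every $x\in L^2$, so that Theorem 2 applies.*

By (a), no nonlinear predictor of the scores improves on PACE to first order. For a scalar observed in Gaussian noise, the corresponding fact about mean squared error is in Wu and Verdú (2011).

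The assumption on the errors, unlike Gaussianity of the process, cannot be dropped.

**Theorem 4.** *Assume (X1) and (X2). Let $X$ have an absolutely continuous law and Lipschitz trajectories, and let $\beta$ be bounded. Suppose the errors have an absolutely continuous density $g$ with $J=\int g'^2/g<\infty$. Then there are estimators $\hat\eta_m$, efficient at almost every trajectory, such that*
$$E\,d_{TV}\{\mathcal P_m,\,N(\hat\eta_m,\Omega/(Jm))\}\to0 .$$
*Moreover, $E\,d_{TV}(\mathcal P_m,\tilde{\mathcal P}_m)\to0$ if and only if the errors are Gaussian.*

Next consider a nonlinear functional regression with predictable part $\psi(X)$. For Gaussian predictors, no control of a second-order remainder is needed.

**Theorem 5.** *Assume (X1)–(X3), and let $X$ be Gaussian. Let $\psi:L^2\to\mathbb R$ be Lipschitz with $\nabla\psi(X)\ne0$ almost surely. Then statement (ii) of Theorem 1 holds with $\hat\psi_m=E\{\psi(X)\mid D_m\}$ and $V_x=\sigma^2\int\{\nabla\psi(x)\}^2/f$.*

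Finally, the exceptional sample sizes in Theorem 2 do occur.

**Theorem 6.** *Let the design be uniform, the errors standard normal and $\psi(x)=\int_0^1x$. There is an absolutely continuous law $\Pi$, satisfying (X2) and with continuous trajectories, such that for $\Pi$-almost every $x$ and every $L>0$,*
$$\liminf_{m\to\infty}E_x\,\Pi\big(x':\sqrt m\{\psi(x')-\psi(x)\}>-L\ \big|\ D_m\big)=0 .$$
*Thus, at almost every trajectory, the coverage of equal-tailed predictive intervals of any fixed level tends to zero along a subsequence.*

Cox (1993) and Freedman (1999) found failures of coverage for $L^2$ balls. Theorem 6 concerns a bounded linear functional that can be estimated efficiently at every parameter.

## 5. Discussion and Concluding Remarks

For dense designs and Gaussian errors, Gaussian predictive distributions for scores are justified by absolute continuity of the population law. More generally, for absolutely continuous priors, Theorem 1 reduces the Bernstein–von Mises problem to the existence of an efficient estimator. That hypothesis is not automatic, since information bounds can be unattainable (Ritov and Bickel, 1990).

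The results have three limitations. They give no rate of convergence. They say nothing at a parameter specified in advance, where the quantitative theorems cited in Section 1 remain necessary. They also concern population-level predictive distributions, so the error from estimating $\mu$, $\Gamma$ and $\sigma^2$ is a separate matter.

# Supplement: Proofs

## S1. Proofs of the Main Results

The proofs use Lemmas 1–4 of Section S2. A sequence $(m_j)$ is *lacunary* if $m_{j+1}\ge2m_j$. We write $\operatorname{av}_N$ for the average over $j=1,\dots,N$. The constant $C$ may change from line to line.

### Proof of Proposition 1

For the first claim we may take $K=1$ and $\mu=0$. For $a\in L^2$,
$$E\Big(m^{-1}\sum_{j\le m}(a/f)(T_j)Y_j-\langle a,X\rangle\Big)^2\le\frac{(B+\sigma^2)\|a\|^2}{m\,m_f}. \tag{S.1}$$
The best linear predictor of $\langle a,X\rangle$ satisfies the same bound.

Let $\tilde X_k$ be the best linear predictor of $X$ from $D_k$, and put $e_k(t)=E\{\tilde X_k(t)-X(t)\}^2$. Then $e_k\le B$ and $\int e_k\le\sum_l\min(\lambda_l,C/k)\to0$. Hence $\int\beta^2e_k\to0$.

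With $k=\lfloor\sqrt m\rfloor$, define
$$\hat\eta=\langle\beta,\tilde X_k\rangle+\frac1{m-k}\sum_{k<j\le m}b(T_j)\{Y_j-\tilde X_k(T_j)\}.$$
The error $\hat\eta-\eta$ is the average of the $b(T_j)\epsilon_j$ over $k<j\le m$, plus a conditionally centered average with second moment at most $\int\beta^2e_k/\{m_f(m-k)\}$. Thus $\sqrt m(\hat\eta-\eta)-S_m\to0$ in $L^2$.

Conditionally on the design, let $\mathsf P$ be the orthogonal projection onto the span of $Y_1,\dots,Y_m$. Since $\hat\eta$ lies in this span,
$$\tilde\eta_m-\eta=(1-\mathsf P)(\hat\eta-\eta).$$
It remains to show that $\mathsf PS_m\to0$ in $L^2$. With $\mathbf b=(b(T_j))_{j\le m}$,
$$E(\mathsf PS_m)^2=\sigma^4m^{-1}E(\mathbf b^T\Sigma_Y^{-1}\mathbf b).$$
If $b=\Xi a$, the quadratic form is the conditional variance of $\mathsf P\langle a,X\rangle$, so it is at most $\langle a,\Xi a\rangle$ and the claim follows. Such $b$ are dense in $L^2$. Moreover, $b\mapsto\mathsf PS_m$ is linear with norm at most $\sigma M_f^{1/2}$. This proves the claim for all $b$.

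For general $K$, $m\Sigma_m$ is the conditional second moment matrix of $\sqrt m(\tilde\eta_m-\eta)$ given the design. It therefore differs from $\sigma^2m^{-1}\sum_jb(T_j)b(T_j)^T$ by $o(1)$ in $L^1$. The law of large numbers finishes the proof. ∎

### Proof of Proposition 2

Necessity holds because $\mathcal W_2$ dominates the distance between means.

For sufficiency, Proposition 1 and the hypothesis give $E(S_m\mid D_m)\to0$ in $L^2$. Fix $\theta$ and put $u=m^{-1/2}(\theta^Tb(T_j))_{j\le m}$. Let $p$ be the density of $Y=(Y_j)_{j\le m}$ given the design. Gaussianity of the errors yields Tweedie's identities
$$\frac{\partial_up(Y)}{p(Y)}=-\frac{E(\theta^TS_m\mid D_m)}{\sigma^2},\qquad \frac{p(Y-\sigma^2u)}{p(Y)}=E\big(e^{\theta^TS_m-\sigma^2|u|^2/2}\mid D_m\big).$$
Since $\|p(\cdot-\sigma^2u)-p\|_1\le\sigma^2\|\partial_up\|_1$, the second ratio tends to $1$ in $L^1$. Also $|u|^2\to\theta^T\Omega\theta$.

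The conditional moment generating function of $S_m$ thus converges in probability to that of $N(0,\sigma^2\Omega)$. By Proposition 1, the conditional law of $\sqrt m(\eta-\tilde\eta_m)$ converges weakly in probability to the same limit.

Proposition 1 also shows that $m|\eta-\tilde\eta_m|^2$ is uniformly integrable. Truncation therefore upgrades the convergence to $E\,\mathcal W_2^2\to0$. Finally, $N(0,m\Sigma_m)$ converges to $N(0,\sigma^2\Omega)$ in the same sense. ∎

### Proof of Theorem 1

Fix $\theta$ and put
$$C_m=E\big(e^{i\sqrt m\theta^T\psi(X)}\mid D_m\big),\qquad \rho(x)=e^{-v_x(\theta)/2},\qquad \rho_m=E\{\rho(X)\mid D_m\}.$$
By identifiability, $X$ is almost surely a measurable function of the infinite data sequence (Doob, 1949). Hence $\rho_m\to\rho(X)$ almost surely.

(a) Let $g_m=\mathbf 1\{|C_m|>\rho_m\}\,\overline{C_m}/|C_m|$. Then
$$E(|C_m|-\rho_m)_+=\int\Big[\operatorname{Re}E_x\big(g_me^{i\sqrt m\theta^T\psi(x)}\big)-\rho(x)E_x|g_m|\Big]\Pi(dx).$$
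Suppose the left side exceeds some $c>0$ along a subsequence, which we may take to be lacunary. Average along it. By Lemma 2 and (A2), the upper limit of the averaged integrand is nonpositive $\Pi$-almost everywhere. Since the integrand is bounded, Fatou's lemma gives a contradiction. Thus
$$E(|C_m|-\rho_m)_+\to0, \tag{S.2}$$
which proves (a).

(b) Taking expectations shows that (ii) implies (i). Assume (i), and put
$$c_m=\hat{\mathcal G}_m(\theta)=e^{-i\sqrt m\theta^T\hat\psi_m}C_m .$$
Then $E(\rho_m-c_m)\to0$. For $|c|\le1$ and $0\le r\le1$,
$$|c-r|^2=|c|^2-r^2+2r(r-\operatorname{Re}c)\le4(|c|-r)_++2(r-\operatorname{Re}c). \tag{S.3}$$
Together with (S.2), this gives $c_m\to\rho(X)$ in $L^2$, for every $\theta$.

Write $N_\delta=N(0,\delta^2I_K)$. By Fourier inversion, the densities of $\mathcal G_m*N_\delta$ and $N(0,V_X)*N_\delta$ differ uniformly by at most
$$(2\pi)^{-K}\int\big|\hat{\mathcal G}_m(\theta)-e^{-\theta^TV_X\theta/2}\big|\,e^{-\delta^2|\theta|^2/2}\,d\theta .$$
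This bound tends to zero in mean. By Scheffé's argument, so does the total variation distance between the two laws. That holds for each $\delta>0$, and hence along some sequence $\delta_m\to0$.

Lemma 3, applied with $u_m=\delta_mz$ and integrated against $\Phi(dz)$, gives $E\,d_{TV}(\mathcal G_m,\mathcal G_m*N_{\delta_m})\to0$. Since $V_X$ is nonsingular, $N(0,V_X)*N_{\delta_m}\to N(0,V_X)$ in total variation. This proves (ii). ∎

### Proof of Theorem 2

Keep the notation of the previous proof. Fix $\theta$ and a lacunary sequence $(m_j)$. The following statements hold for $\Pi$-almost every $x$.

By bounded convergence, $E_x|\rho_m-\rho(x)|\to0$. Lemma 4, applied with the functions $g_{m_j}$, gives
$$\operatorname{av}_NE_x(|C_{m_j}|-\rho_{m_j})_+=\operatorname{av}_N\Big[\operatorname{Re}E_x\big(g_{m_j}e^{i\sqrt{m_j}\theta^T\psi(x)}\big)-\rho(x)E_x|g_{m_j}|\Big]+o(1).$$
By Lemma 2, the left side tends to zero.

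Next apply Lemma 4 with the functions $e^{-i\sqrt{m_j}\theta^T\hat\psi_{m_j}}$. Together with efficiency at $x$, it gives $\operatorname{av}_NE_xc_{m_j}\to\rho(x)$. Inequality (S.3) now yields
$$\operatorname{av}_NE_x|c_{m_j}-\rho(x)|\to0 .$$

Take $m_j=\lfloor2^{j+u}\rfloor$ with $u\in[0,1)$. By Fubini's theorem, for almost every $x$ the last limit holds for almost every $(\theta,u)$. Integrating with respect to $\Phi(d\theta)\,du$ gives
$$\frac1N\int_1^{N+1}E_x\,d\{\mathcal G_{\lfloor2^t\rfloor},N(0,V_x)\}\,dt\to0 .$$
Each integer $2\le m<2^{N+1}$ receives weight $\log_2(1+1/m)\ge1/m$ in the integral, and the theorem follows. ∎

### Proof of Theorems 3 and 4

Suppose the error density $g$ has finite Fisher information $J$, so that $J=\sigma^{-2}$ in the Gaussian case. The map $u\mapsto\sqrt{g(\cdot-u)}$ is differentiable in $L^2$, with derivative of norm $\sqrt J/2$. Hence
$$\|\sqrt{p_x}-\sqrt{p_y}\|^2\le\frac J4\int(x-y)^2f,\qquad I_x(h)=J\int h^2f .$$
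The model is identifiable. Thus (A1) and (A3) hold for $\psi(x)=\langle\beta,x-\mu\rangle$, with $V_x=\Omega/J$.

*Theorem 3(a).* By Proposition 1 and the central limit theorem, $\tilde\eta_m$ satisfies condition (i) of Theorem 1. That theorem and $m\Sigma_m\to\sigma^2\Omega$ give the first limit. The second follows by uniform integrability, as in the proof of Proposition 2. For the third, use
$$E\,\mathcal W_2^2(\mathcal P_m,\delta_\eta)=2E|\eta-E(\eta\mid D_m)|^2$$
and Propositions 1 and 2.

*Theorem 3(b).* Couple the first $K$ coordinates optimally and extend the coupling arbitrarily. The first $K$ coordinates cost $o(1/m)$ by (a). By (S.1), the remaining coordinates have expected cost at most $Cm^{-1}\sum_{k>K}w_k$. Let $K\to\infty$.

*Theorem 3(c) and Theorem 4.* Put $k=\lfloor m^{9/10}\rfloor$. Let $\hat X$ be the cosine series estimator with $\lceil k^{1/3}\rceil$ terms, whose coefficients are estimated from $D_k$ by the averages in (S.1). Put $r=x-\hat X$. Then $E_x\|r\|^2\to0$ for every $x\in L^2$, and $E_x\|r\|^2=O(m^{-3/5})$ for Lipschitz $x$. Define
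$$\hat\eta_m=\langle\beta,\hat X-\mu\rangle+\frac1{m-k}\sum_{k<j\le m}b(T_j)\,\ell_m\{Y_j-\hat X(T_j)\}.$$

For Gaussian errors take $\ell_m(y)=y$. Given $D_k$, the terms $b(T_j)r(T_j)$ have mean $\langle\beta,r\rangle$ and variance $O(\|r\|^2)$. Hence $\sqrt m\{\hat\eta_m-\psi(x)\}=S_m+o_p(1)$ under $P_x$, which proves Theorem 3(c).

For general errors, approximate $\ell=-g'/(Jg)$ in $L^2(g)$ by smooth compactly supported functions. Integration by parts shows that the expectations of their derivatives tend to $JE\ell^2(\epsilon)=1$. After centering, rescaling and slowing down the sequence, we obtain $\ell_m\to\ell$ in $L^2(g)$ such that, for large $m$,
$$E\ell_m(\epsilon)=0,\qquad E\ell_m'(\epsilon)=1,\qquad \|\ell_m'\|_\infty+\|\ell_m''\|_\infty\le\log m .$$

Now expand
$$\ell_m(\epsilon+r)=\ell_m(\epsilon)+r\ell_m'(\epsilon)+O(r^2\log m).$$
For Lipschitz $x$, the second term contributes $\langle\beta,r\rangle+O_p(m^{-1/2}\|r\|\log m)$ to $\hat\eta_m$, and the third contributes $O_p(m^{-3/5}\log m)$. The first term gives the limit law $N(0,\Omega/J)$. So $\hat\eta_m$ is efficient at every Lipschitz $x$, and Theorem 1 applies.

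If the errors are not Gaussian, then $J\sigma^2>1$. The laws $N(a,\Omega/J)$ and $N(a',\sigma^2\Omega)$ are then separated in total variation, uniformly in $a$ and $a'$. Together with Theorem 3(a), this proves the last assertion of Theorem 4. ∎

### Proof of Theorem 5

Conditions (A1)–(A3) hold with the stated $V_x$, so it suffices to verify condition (i) of Theorem 1.

Put $a=\nabla\psi(X)$ and fix $\varepsilon>0$. By martingale convergence, there are $k$ and a function $a_k$ of $D_k$, taking finitely many values in $L^2$, such that $E\|a-a_k\|^2\le\varepsilon$.

Given $D_m$, the process $X$ is Gaussian, with a covariance operator $\Xi_m$ that depends only on the design. Let $\Xi_m'\succeq\Xi_m$ be the corresponding operator for $T_{k+1},\dots,T_m$. It is independent of $(X,D_k)$. The Gaussian Poincaré inequality and (S.1) give
$$E\operatorname{var}\{\psi(X)-\langle a_k,X\rangle\mid D_m\}\le E\langle a-a_k,\Xi_m'(a-a_k)\rangle\le\frac{C\varepsilon}{m-k}.$$

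For $m\ge2k$, $U_m$ is therefore within $C\sqrt\varepsilon$ in $L^2$ of $\sqrt m\langle a_k,X-E(X\mid D_m)\rangle$. The latter is conditionally centered normal with variance $m\langle a_k,\Xi_ma_k\rangle$. By Proposition 1, this variance tends in probability to $\sigma^2\int a_k^2/f$. Letting $\varepsilon\to0$ proves (i). ∎

### Proof of Theorem 6

The construction repeats the paradox of Lindley (1957) at infinitely many random scales.

Let $\mathcal I_k=(2^{-k},2^{1-k}]$. Let $h_k$ be the tent function on $\mathcal I_k$ of height $2^{-k}$, and put $b_k=\int h_k$. Take independent uniform variables $R_k$ on $(0,1)$ and independent Brownian bridges $G_k$ on $\mathcal I_k$, extended by zero. Define
$$X=\sum_{k\ge1}(A_kh_k+a_kG_k),\qquad A_k=R_k^{N_k},$$
where $N_k\ge1$ and $0<a_k\le2^{-k}$ are chosen below. This law is a mixture of nondegenerate Gaussian laws. It satisfies (X2) and has continuous trajectories. Both prior and posterior factorize over the intervals $\mathcal I_k$.

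Put $m_k=\lceil k^2/(b_kA_k)^2\rceil$, so that
$$k\le\sqrt{m_k}\,b_kA_k\le2k .$$
Let $X'$ be drawn from the fixed-sample-size posterior $\Pi(\cdot\mid D_m)$, evaluated at $m=m_k$.

*The interval $\mathcal I_k$.* Let
$$q_k=P\Big\{\int_{\mathcal I_k}(X'-X)>-b_kA_k/3\Big\}.$$
For fixed $k$, this number depends only on $(N_k,a_k)$. We show that it can be made at most $k^{-2}$.

First set $a_k=0$, and drop the index $k$. The event becomes $A'>2A/3$. The likelihood of $A'=vA$ relative to $A'=0$ is
$$\Lambda(v)=e^{vS-v^2Q/2},\qquad Q=A^2\sum_{j\le m}h(T_j)^2,\qquad S=Q+\sqrt Q\,Z,$$
where $Z$ is standard normal. As $N\to\infty$, $m\to\infty$ in probability, so $Q$ and $1/Q$ are bounded in probability.

The prior density of $v$ is $RN^{-1}v^{1/N-1}$ on $(0,1/A)$. It gives mass $R$ to $(0,1]$ and is at most $3R/(2N)$ for $v\ge2/3$. The posterior probability of $v>2/3$ is therefore at most
$$\frac{3}{2N}\,\frac{\int_{\mathbb R}\Lambda(v)\,dv}{\min_{0\le v\le1}\Lambda(v)}=O_p(1/N).$$
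Choose $N_k$ so that $q_k\le k^{-2}/2$ when $a_k=0$.

With $N_k$ fixed, $q_k$ is continuous at $a_k=0$. Indeed, the posterior probability is a ratio of integrals over $(R_k',G_k')$ of a bounded, positive, continuous likelihood, and the boundary of the limiting event is null. Dominated convergence then applies. Choose $a_k>0$ so that $q_k\le k^{-2}$.

*The other intervals.* Given $(A_k,G_k)$, the restrictions of $X$ and $X'$ to $\mathcal I_k^c$ have the same joint law as for a nonrandom sample size $m_k$. The conditional second moment of $\int_{\mathcal I_k^c}(X'-X)$ is thus twice a Bayes risk, and is at most $C/m_k$ by (S.1).

Chebyshev's inequality now gives
$$P\big[\sqrt{m_k}\{\psi(X')-\psi(X)\}>-k/6\big]\le Ck^{-2}.$$
These bounds are summable. Hence the corresponding conditional probabilities given $(A_l,G_l)_{l\ge1}$ tend to zero almost surely. Since $m_k\to\infty$, the theorem follows. ∎

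## S2. Auxiliary Results and Proofs

We repeatedly use the standard bound
$$|E_xg-E_yg|\le2\sqrt m\,\|\sqrt{p_x}-\sqrt{p_y}\|, \tag{S.4}$$
valid for functions $g$ of $D_m$ with $|g|\le1$. We also use the fact that a Gaussian measure has Gaussian conditional densities on the affine planes parallel to any finite-dimensional subspace of its Cameron–Martin space.

**Lemma 1.** *Let $\zeta_j$ be uniformly bounded complex functions on a finite measure space. Suppose that, for some $r<1$, $|\int\zeta_j\bar\zeta_l|\le Cr^{l-j}$ for all $l>j\ge j_0$. Then $\operatorname{av}_N\zeta_j\to0$ almost everywhere.*

*Proof.* We have $\int|\operatorname{av}_N\zeta_j|^2=O(1/N)$, which is summable along the squares. Boundedness extends the convergence to all $N$. ∎

The next lemma is the central estimate. It does not involve a prior.

**Lemma 2.** *Assume (A1). Let $(m_j)$ be lacunary, let $\theta\in\mathbb R^K$, and let $g_j$ be complex functions of $D_{m_j}$ with $|g_j|\le1$. Put*
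$$F_j(x)=e^{i\sqrt{m_j}\theta^T\psi(x)}E_xg_j,\qquad H_j(x)=E_x|g_j| .$$
*Then, for all $x\in\Theta_0$ outside a Gauss-null set,*
$$\limsup_{N\to\infty}\Big\{|\operatorname{av}_NF_j(x)|-e^{-v_x(\theta)/2}\operatorname{av}_NH_j(x)\Big\}\le0 . \tag{S.5}$$

*Proof.* The set where (S.5) fails is Borel, because the supremum in (3.1) may be taken over any countable dense set. Fix a nondegenerate Gaussian measure $\gamma$. We show that the failure set is $\gamma$-null. Put $\delta_j=m_j^{-1/2}$, and extend $F_j$ and $H_j$ by zero outside $\Theta$.

*Step 1: local shifts have no average effect.* Fix $s\in\mathbb R$ and a nonzero $h$ in the Cameron–Martin space of $\gamma$. Restrict $F_j$ to a line $x_0+th$, and put
$$\zeta_j(t)=F_j(t+s\delta_j)-F_j(t).$$
Let $\chi\ge0$ be Lipschitz, with compact support in the part of the line that lies in $\Theta$. By (A1) and (S.4), $\chi\zeta_j$ has Lipschitz constant at most $C/\delta_j$ for large $j$. For $l>j$, a change of variables gives
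$$\Big|\int\chi\zeta_j\bar\zeta_l\,dt\Big|=\Big|\int\big\{(\chi\zeta_j)(t-s\delta_l)-(\chi\zeta_j)(t)\big\}\overline{F_l(t)}\,dt\Big|\le C\frac{\delta_l}{\delta_j}\le C2^{-(l-j)/2}.$$
Lemma 1 applies with the measure $\chi\,dt$, and the same argument works for $H_j$. Hence, almost everywhere on every line parallel to $h$,
$$\operatorname{av}_N\{F_j(x+s\delta_jh)-F_j(x)\}\to0,\qquad \operatorname{av}_N\{H_j(x+s\delta_jh)-H_j(x)\}\to0 . \tag{S.6}$$

Let $\mathcal H$ be a countable subset of the Cameron–Martin space that is dense in $\mathbb B$. For $\gamma$-almost every $x\in\Theta_0$, (S.6) holds for all $h\in\mathcal H$ and all rational $s$. Fix such an $x$.

*Step 2: passage to the normal limit.* Take a subsequence of $N$ along which the upper limit in (S.5) is attained and both averages converge, say to $F$ and $H$. Fix $h\in\mathcal H$, and put $a=\theta^T\psi_x'h$ and $I=I_x(h)$.

Differentiability in quadratic mean implies local asymptotic normality (van der Vaart, 1998, Theorem 7.2). Under $P_x$, the likelihood ratio of $D_{m_j}$ for $x+s\delta_jh$ against $x$ is therefore
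$$L_j(s)=\exp\{s\Delta_j-s^2I/2+o_p(1)\},$$
where $\Delta_j$ converges in law to $N(0,I)$. The limit of $L_j(s)$ has mean one. Hence the $L_j(s)$ are uniformly integrable and $E_xL_j(s)\to1$.

With $W_j=g_je^{i\sqrt{m_j}\theta^T\psi(x)}$, it follows that
$$F_j(x+s\delta_jh)=e^{isa}E_x\{W_jL_j(s)\}+o(1),\qquad H_j(x+s\delta_jh)=E_x\{|W_j|L_j(s)\}+o(1).$$

Along a further subsequence, the averages of the laws of $(W_j,\Delta_j)$ converge to the law of a pair $(W,\Delta)$. Here $\Delta\sim N(0,I)$, $EW=F$ and $E|W|=H$. By (S.6),
$$E\big(We^{s\Delta-s^2I/2}\big)=e^{-isa}F,\qquad E\big(|W|e^{s\Delta-s^2I/2}\big)=H. \tag{S.7}$$
These identities hold for rational $s$, and by continuity for all real $s$.

*Step 3: completeness.* If $I>0$, completeness of the normal location family and (S.7) give
$$E(W\mid\Delta)=F\exp\{-ia\Delta/I+a^2/(2I)\},\qquad E(|W|\mid\Delta)=H .$$
Consequently,
$$|F|\le e^{-a^2/(2I)}H\le e^{-(2a-I)/2}H .$$
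If $I=0$ and $a\ne0$, (S.7) forces $F=0$. If $I=a=0$, then $|F|\le H$. In every case, $|F|\le e^{-(2a-I)/2}H$.

The numbers $F$ and $H$ do not depend on $h$. Taking the infimum over $h\in\mathcal H$ proves (S.5) at $x$. ∎

**Lemma 3.** *Assume (A1)–(A3). If $u_m\to0$ in $\mathbb R^K$, the expected total variation distance between $\mathcal G_m$ and its translate by $u_m$ tends to zero.*

*Proof.* Put $w_m=u_m/\sqrt m$. The expected distance equals the total variation distance between the laws of $(\psi(X),D_m)$ and $(\psi(X)+w_m,D_m)$. It therefore suffices to prove that $\int R_m\,d\Pi\to0$, where
$$R_m(x)=E_x\big\{\varphi_m(\psi(x)+w_m,D_m)-\varphi_m(\psi(x),D_m)\big\}$$
and the $\varphi_m$ are arbitrary measurable functions with values in $[0,1]$.

Let $\Theta_1\subset\Theta_0$ be the Borel set where $\psi_x'$ is onto. By (A3), $\Pi(\Theta_1)=1$.

*Step 1: Gaussian measures.* We claim that
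$$\int_AR_m\,d\gamma\to0 \tag{S.8}$$
for every nondegenerate Gaussian measure $\gamma$ and every Borel set $A\subset\Theta_1$.

Since $|R_m|\le1$, we may split $A$ into countably many pieces. We may thus assume that $\psi_x'$ is invertible on one fixed $K$-dimensional subspace of the Cameron–Martin space, for all $x\in A$. By disintegration and dominated convergence, it suffices to treat one plane parallel to this subspace, with an integrable weight that vanishes outside $A$.

A Lipschitz map on $\mathbb R^K$ agrees, together with its derivative, with a $C^1$ map outside a set of arbitrarily small Lebesgue measure (Evans and Gariepy, 2015, Theorem 6.11). Apply this locally, use the inverse function theorem and split again. We may then assume that the weight lives on a compact set where $\psi$ agrees with a $C^1$ diffeomorphism defined on a neighborhood of that set.

Let $y\mapsto x(y)$ be the inverse of this diffeomorphism. The integral becomes
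$$\int q(y)\,E_{x(y)}\{\varphi_m(y+w_m,D_m)-\varphi_m(y,D_m)\}\,dy,$$
where $q$ is integrable with compact support. By (S.4), replacing $E_{x(y)}$ with $E_{x(y+w_m)}$ in the first term costs $O(|u_m|)$. What remains is bounded in absolute value by $\|q(\cdot-w_m)-q\|_1$, which tends to zero. This proves (S.8).

*Step 2: transfer to $\Pi$.* Suppose that $\int R_m\,d\Pi\ge c>0$ along a subsequence. The opposite sign is handled in the same way.

By weak compactness in $L^2(\Pi)$ and Mazur's lemma, there are convex combinations $\bar R_k$ of terms of this subsequence with $m\ge k$ that converge $\Pi$-almost everywhere. Their limit has integral at least $c$. Hence the set
$$A=\{x\in\Theta_1:\liminf_k\bar R_k(x)>0\}$$
has positive $\Pi$-measure.

By (A2), $\gamma(A)>0$ for some nondegenerate Gaussian measure $\gamma$. Fatou's lemma gives $\liminf_k\int_A\bar R_k\,d\gamma>0$, which contradicts (S.8). ∎

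**Lemma 4.** *Assume the conditions of Theorem 2. Let $(m_j)$ be lacunary, let $\theta\in\mathbb R^K$, and let $g_j$ be functions of $D_{m_j}$ with $|g_j|\le1$. With $C_m$ as in the proof of Theorem 1, put*
$$\zeta_j=g_j\big\{e^{i\sqrt{m_j}\theta^T\psi(X)}-C_{m_j}\big\}.$$
*Then $\operatorname{av}_N\zeta_j\to0$ almost surely. In particular, $\operatorname{av}_NE_x\zeta_j\to0$ for $\Pi$-almost every $x$.*

*Proof.* Let $\Theta^{(R)}$ be the set of $x$ such that
$$P_x\big(\sqrt m\,|\theta^T\{\hat\psi_m-\psi(x)\}|>R\big)\le1/4\quad\text{for all }m\ge R .$$
These sets increase to a set of full measure. Conditioning the prior on $\Theta^{(R)}$ changes the posterior by $\Pi(\Theta\setminus\Theta^{(R)}\mid D_m)$ in total variation. This tends to zero almost surely on $\{X\in\Theta^{(R)}\}$. We may therefore assume that $\Pi(\Theta^{(R)})=1$.

Let $l>j$ and $m_j\ge R$, and put $n=\lfloor(m_l/m_j)^{1/2}\rfloor$. The data $D_{m_l}$ contain $n$ disjoint blocks of size $nm_j$. Let $M$ be a median of the $n$ block estimates of $\theta^T\psi(X)$. Hoeffding's inequality gives
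$$P\big(\sqrt{nm_j}\,|M-\theta^T\psi(X)|>R\big)\le e^{-n/8}.$$
Thus $\zeta_j$ is within $Rn^{-1/2}+2e^{-n/8}$ in $L^1$ of a bounded function of $D_{m_l}$.

Since $E(\zeta_l\mid D_{m_l})=0$ and $|\zeta_l|\le2$, we obtain
$$|E\zeta_j\bar\zeta_l|\le C2^{-(l-j)/4}.$$
Lemma 1 gives the first assertion, and bounded convergence gives the second. ∎
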